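# Speculative Cross-Gradient Aggregation for Optimal Decentralized Learning from Unknown Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning lets agents on a graph train a common model without a server. Near-optimal algorithms are known for IID data and for arbitrarily different data. Real data lie in between, and the agents usually do not know how their datasets are related. We show that they can learn this from cross-gradients during training, and we determine what learning it costs.

We describe the relation between the datasets by a seminorm, the *heterogeneity profile*. Every graph and profile determine an explicit radius $\tau$. Let $D$ be the diameter, and let $K=L\Delta/\epsilon^2$ be the usual step count for smooth non-convex optimization. We prove that every randomized algorithm needs $\tilde\Omega(K\tau)$ rounds for large $K$, even if it is told the profile. We then propose *Speculative Cross-Gradient Aggregation* (*SCGA*), which is not told the profile and takes $\tilde O(K\tau+\min\{K,R\}D)$ rounds. Here $R$ is the rank of the local losses when gradients are exact, and the number of agents when they are noisy. Finally, we prove that the additive term is unavoidable in general.

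## 1 Introduction

Distributed machine learning trains one model on data held by many agents. When agents can talk only to their neighbors, the training time depends on the graph, on the data, and on how the data are laid out on the graph. This paper determines that time up to logarithmic factors and shows how to attain it when the layout is unknown.

**Table 1.** Rounds needed to find an $\epsilon$-stationary point. $\nu$: rounds needed to average out the noise using all agents; $\nu_v$: the same using only agents near $v$, including travel time; gap: spectral gap of the mixing matrix. We always have $\min_v\nu_v/8\le\tau\le\nu+D$.

| Method | Rounds | Lower bound holds for |
|---|---|---|
| Lu and De Sa (2021); Yuan et al. (2022) | $\tilde O(K(\nu+\mathrm{gap}^{-1/2}))$ | worst graph, worst data |
| Amelie SGD (Tyurin and Richtárik, 2024) | $O(K(\nu+D))$ | every graph, worst data |
| Fragile SGD (same paper; IID only) | $O(K\min_v\nu_v)$ | every graph, IID data |
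| SCGA (this paper) | $\tilde O(K\tau+\min\{K,R\}D)$ | first term: every graph and every profile; second term: Theorem 3 |

**Decentralized learning:** Gossip methods have rates governed by the spectral gap (Lian et al., 2017; Tang et al., 2018). The standard lower bounds split a hard function between two distant groups of agents (Arjevani and Shamir, 2015; Scaman et al., 2017; Lu and De Sa, 2021; Yuan et al., 2022). Tyurin and Richtárik (2024) found near-optimal times on every graph for the two extremes of IID and arbitrary data, with lower bounds for zero-respecting algorithms. Tyurin (2026) treats the same two extremes under bandwidth constraints.

**Handling non-IID data:** Esfandiari et al. (2021) introduced *cross-gradients*, which are gradients of other agents' losses at one's own model. Their algorithm, CGA, combines them by a quadratic program borrowed from continual learning (Lopez-Paz and Ranzato, 2017) and needs no description of the data. Its rate is proved assuming that the program changes the local gradient by a vanishing amount, so the analysis shows no gain from cross-gradients. That paper leaves large sparse networks as an open direction.

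Bellet et al. (2022) and Le Bars et al. (2023) use known label proportions to design graphs with representative neighborhoods. Closest to our algorithm, Dandi et al. (2022) learn mixing weights from the Gram matrix of the gradients. In the rates of Le Bars et al. and Dandi et al., a mixing parameter of the whole network still multiplies $K$.

**Contributions:** We ask how much cross-gradients can help on a given graph when nothing is known about the data. The answer is governed by how far one must travel from an agent before the nearby losses can be combined into the global loss.

In summary: (i) we define this radius $\tau$ for every graph and heterogeneity profile; (ii) we give one algorithm that pays $\tilde O(\tau)$ rounds per step for all profiles at once, and pays the diameter only while it is learning; (iii) we prove that $\tau$ is optimal for every graph and profile, against all randomized algorithms; and (iv) we prove a matching lower bound on the cost of learning.

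## 2 Speculative Cross-Gradient Aggregation

### 2.1 Problem Formulation

There are $N\ge2$ agents on a connected graph of diameter $D$. Agent $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$. For $w\in\mathbb R^N$, write $f_w=\sum_iw_if_i$. The objective is $F=f_{\bar w}$, where $\bar w=\mathbf 1/N$. Balls are open: $B(v,r)=\{i:\operatorname{dist}(v,i)<r\}$.

**Definition 1.** In a *round*, each agent $i$ chooses up to $N$ points, draws one fresh sample $\zeta$, and receives the stochastic gradients $g_i(x,\zeta)$ at those points. It then sends arbitrary messages to its neighbors.

Thus the queries of agent $i$ in round $t$ are functions of shared randomness and of the responses to pairs $(i',t')$ with $t'<t$ and $\operatorname{dist}(i,i')\le t-t'$. One iteration of CGA takes $O(1)$ rounds.

**Definition 2.** An algorithm *succeeds in $T\ge1$ rounds* if, with probability at least $2/3$, agent 1 outputs by the end of round $T$ a point $\hat x$ with $\|\nabla F(\hat x)\|\le\epsilon$.

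The agents know the graph, $\epsilon$, and the parameters $L,\Delta,\sigma$ of Section 3. Throughout,
$$K=\frac{L\Delta}{\epsilon^2}\ge1,\quad m=\lceil\log_2(32N)\rceil,\quad \nu=\max\Big\{1,\Big\lceil\frac{\sigma^2}{N\epsilon^2}\Big\rceil\Big\},\quad \bar r=\max\{D+1,\nu\},$$
and $\nu_v$ is the least integer $r\ge1$ with $r|B(v,r)|\ge\sigma^2/\epsilon^2$. The symbols $c_0,c_1,\dots$ denote sufficiently large absolute constants.

### 2.2 The SCGA Algorithm

A leader $v$ predicts $\nabla F$ by a linear combination of cross-gradients. It consults nearby agents often and distant agents rarely, and drafts a sequence of steps. The whole network then checks the sequence in one pass. At the first wrong prediction, the leader discards the remaining steps and corrects its weights.

Fix an integer base radius $\rho\ge\nu$. Put $r_k=2^k\rho$ for $0\le k\le k_*$, where $k_*$ is the least index with $r_{k_*}\ge\bar r$. Set
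$$n_0=2^{k_*},\qquad p_k=\Big\lceil\frac{2^k}{100m}\Big\rceil,\qquad \alpha=\frac{\epsilon}{4L},\qquad\kappa=\frac{\epsilon}{100}.$$
Since $\bar r\le N\nu$, there are at most $m$ levels $k$, and $n_0\le2N$. The weights of leader $v$ lie in the convex set
$$\mathcal U_v=\big\{u=(u^0,\dots,u^{k_*}):\ u^k\in\mathbb R^{B(v,r_k)},\ \sigma^2\|u^k\|^2\le4r_k\epsilon^2\big\}.$$

To *estimate* $\nabla f_{u^k}(x)$, each agent in $B(v,r_k)$ averages $c_1m^2r_k$ cross-gradients at $x$, and the leader forms the weighted sum. This is repeated $\Lambda_0=\lceil c_2\log(2NK)\rceil$ times. The leader keeps a result that lies within $2\kappa/(3m)$ of more than half of the results, or any result if none does. We estimate $\nabla F(x)$ in the same way, with weights $\bar w$ and $c_1m^2\nu$ samples. An estimate is *accurate* if its error is at most $\kappa/m$.

**Algorithm 1: SCGA with base radius $\rho$ and candidate leaders $\mathcal V$**

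**Initialize:** $x=0$. Each candidate keeps its own weights $u=0$ and matrix $V=W^{-2}I$, with $W$ as in Section 3. Pick any candidate as leader. Repeat the following *phase* at most $8K+1$ times.

1. **Draft.** Set $x_0=x$. For $n=0,\dots,n_0-1$:
   - For each $k$ with $p_k\mid n$, set the anchor $\tilde x_k=x_n$ and let $g^{(k)}$ estimate $\nabla f_{u^k}(\tilde x_k)$.
   - Set $g_n=\sum_kg^{(k)}$ and $x_{n+1}=x_n-\alpha g_n/\|g_n\|$, with $0/0=0$.
2. **Verify.** Broadcast the drafted points and obtain estimates $\bar g_n$ of all $\nabla F(x_n)$, $n<n_0$.
3. **Commit.** Find the first $n$ with $\|\bar g_n\|\le\epsilon-\kappa$ or $\|g_n-\bar g_n\|>10\kappa$.
   - If there is none, set $x=x_{n_0}$ and end the phase.
   - If the first condition holds, send $x_n$ to agent 1 as the output and stop.
   - Otherwise a *miss* occurs. Set $x=x_n-\alpha\bar g_n/\|\bar g_n\|$.
4. **Learn (after a miss).** Take the anchors in force at step $n$. Each $i\in B(v,r_k)$ averages $c_1m^2r_k$ fresh cross-gradients at $\tilde x_k$ to obtain $\hat g_{k,i}$. Update, in this order,
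$$a_{k,i}=\frac{\langle g_n-\bar g_n,\hat g_{k,i}\rangle}{\|g_n-\bar g_n\|^2},\qquad V\leftarrow V+aa^\top,\qquad u\leftarrow\arg\min_{u'\in\mathcal U_v}\|u'-u+V^{-1}a\|_V^2 .$$
Pass the leadership to the next candidate in cyclic order.

Several ingredients are borrowed. The update is the online Newton step (Hazan et al., 2007), applied only on mistakes as in the second-order perceptron (Cesa-Bianchi et al., 2005). Nested anchors appear in Zhou et al. (2018), a leader in Tyurin and Richtárik (2024), and the robust estimate in Nemirovski and Yudin (1983). Drafting and verifying follows the pattern of speculative decoding (Leviathan et al., 2023).

### 2.3 Choosing the Radius and the Leader

The right base radius is unknown. *SCGA*$(\mathcal V)$ therefore runs one copy of Algorithm 1 for each $\rho=2^j\nu$, $0\le j\le\lceil\log_2N\rceil$. The copies take turns using the rounds, and the first output is returned. Each agent computes at most one gradient per round.

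*Parallel SCGA* runs SCGA$(\{v\})$ for all agents $v$ side by side. It uses the $N$ evaluations per sample allowed by Definition 1.

## 3 Convergence Analysis for SCGA

**Definition 3.** A *heterogeneity profile* is a seminorm $H$ on $\mathbb R^N$ with $H(\bar w)=1$ and $H(w)\ge|\mathbf 1^\top w|$ for all $w$.

**Assumption 1.** For every $w$, the map $\nabla f_w$ is $LH(w)$-Lipschitz.

**Assumption 2.** $F(0)-\inf F\le\Delta$.

**Assumption 3.** Samples are independent, $\mathbb E g_i(x,\zeta)=\nabla f_i(x)$, and $\mathbb E\|g_i(x,\zeta)-\nabla f_i(x)\|^2\le\sigma^2$.

We assume no uniform bound on $\|\nabla f_i-\nabla F\|$. Assumption 1 includes the following settings.

- **IID data:** $H(w)=|\mathbf 1^\top w|$.
- **Arbitrary $L$-smooth losses:** $H(w)=\|w\|_1$.
- **Label skew or latent mixtures:** if $f_i=\sum_cP_{ic}h_c$ with $P$ row-stochastic and each $h_c$ $L$-smooth, take $H(w)=\|P^\top w\|_1$.
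- **Second-order similarity:** if $F$ is $L$-smooth and each $f_i-F$ is $\beta L$-smooth, take $H(w)=|\mathbf 1^\top w|+\beta\|w-(\mathbf 1^\top w)\bar w\|_1$.

More generally, any collection of smooth losses with an $L$-smooth average has its *own profile*,
$$H(w)=\max\{|\mathbf 1^\top w|,\ \operatorname{Lip}(\nabla f_w)/L\}.$$

**Definition 4.** For integers $r\ge0$, let
$$\eta_v(r)=\min\big\{H(\bar w-w):\ \operatorname{supp}w\subseteq B(v,r),\ \sigma^2\|w\|^2\le r\epsilon^2\big\}.\tag{1}$$
The *representation radius* is $\tau=\min_v\tau_v$, where $\tau_v=\sum_{r\ge0}\eta_v(r)$.

In words, $\eta_v(r)$ is the share of the curvature of $F$ that $v$ cannot reproduce from cross-gradients gathered in about $r$ rounds.

The parameter $W\ge1$ is any number such that the minimizers in (1) can be chosen with norm at most $W$. For $\sigma>0$, the known value $W=1+\epsilon\sqrt{\bar r}/\sigma$ works. For $\sigma=0$ it is an input, and only its logarithm affects the bound. Put
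$$G=1+\max_i\Big(\frac{\|\nabla f_i(0)\|}{\epsilon}+\frac{\operatorname{Lip}(\nabla f_i)}{L}\Big),\qquad\Lambda=\log(2NKWG).$$
In our upper bounds, $\tilde O$ hides a fixed power of $\Lambda$. Let $R=\dim\operatorname{span}\{f_1,\dots,f_N\}$ if $\sigma=0$, and $R=N$ if $\sigma>0$. The algorithm is not given $H$, $\tau$, $R$ or $G$.

### 3.1 Theoretical Results

All proofs are in the Appendix. We first show that a good leader misses rarely.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $v\in\mathcal V$ satisfy $\tau_v\le\rho$. Let $M_v$ count the misses of Algorithm 1 under leader $v$ that precede the first inaccurate estimate. Then $\mathbb EM_v=O(mR\Lambda)$.*

The number of misses grows only logarithmically with $K$, even though the nearby agents may represent $F$ only approximately. This gives the main result.

**Theorem 1 (adapting to every profile).** *Let Assumptions 1–3 hold.*

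*(a) SCGA$(\mathcal V)$ succeeds in $\tilde O\big(K\min_{v\in\mathcal V}\tau_v+\min\{K,|\mathcal V|R\}\,D\big)$ rounds.*

*(b) Parallel SCGA succeeds in*
$$\tilde O\big(K\tau+\min\{K,R\}\,D\big)\ \text{ rounds.}$$

*(c) If $H$ is known, $\tilde O(K\tau+D)$ rounds suffice.*

The next theorem shows that the leading term is optimal in every case.

**Theorem 2 (every graph and every profile).** *Fix any connected graph, any profile $H$ and any $\sigma\ge0$. Suppose $K\ge c_0m^4(1+D/\tau)$. In sufficiently large dimension, an algorithm that succeeds on all instances satisfying Assumptions 1–3 needs $\Omega(K\tau/m^6)$ rounds, even if it knows $H$.*

Hence, once $K\ge c_0m^4(1+RD/\tau)$, parallel SCGA is within logarithmic factors of the best algorithm designed for $H$. With one gradient per round, taking all agents as candidates gives the same conclusion with $NR$ in place of $R$.

The classical construction hides parts of the objective from two fixed groups of agents. For a general profile, each ball misses a different component, which other balls may see. Our instance therefore detects which ball is making progress. Gradients gathered around $v$ carry a small *watermark* that those agents cannot separate from the useful signal. Each link of the hard function doubles the watermark, until it blocks further progress. The idea is loosely analogous to fingerprinting codes (Boneh and Shaw, 1998).

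Finally, the gap between parts (b) and (c) of Theorem 1 cannot be closed in general.

**Theorem 3 (the cost of not knowing the profile).** *Let $\sigma=0$. On any connected graph, let $\mathcal A_1\supseteq B(v,r)$ and $\mathcal A_2$ be nonempty sets of agents at distance $D'\ge1$. Let $R\le|B(v,r)|$, and suppose $J_0=\min\{K,R/\log(NK)\}\ge c_0$. There is a family of instances, each satisfying Assumptions 1–3 with its own profile, such that:*

- *each instance has rank at most $R$ and $\tau\le r$;*
- *each local loss is $O(LN/\min\{|\mathcal A_1|,|\mathcal A_2|\})$-smooth;*
- *every algorithm that succeeds on the whole family needs $\Omega(J_0D')$ rounds.*

On any graph, taking $v$ at an end of a diameter and $r\le D/2$ allows $D'\ge D/2$. For example, attach a star with $N/2$ leaves to one end of a path, and take $r=2$ and $K=R=N/2$. These instances take $\tilde O(N)$ rounds when the profile is known and $\tilde\Omega(N^2)$ rounds when it is not.

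## 4 Results for Class-Partitioned Data

**Setup.** We apply the theory to the partition that Esfandiari et al. (2021) use for their larger networks. There are $C$ classes with $L$-smooth losses. Each agent holds one class, and each class is held by $N/C$ agents. The comparison is analytical; we report no experiments.

**Corollary 1.** *(a) If the classes are placed uniformly at random on any connected graph, then $\nu_v/8\le\mathbb E\tau_v\le2\nu_v+8C$ for every $v$.*

*(b) If $C\ge3$ classes occupy contiguous arcs of a ring, then $\tau\ge N/24$.*

With random placement, fully non-IID data therefore cost only about $C$ more rounds per step than IID data, however large and sparse the graph is. With exact gradients, any single leader finishes in $\tilde O(C(K+D))$ rounds for most placements, against $O(KD)$ for methods designed for the worst case. It needs neither the labels nor $C$.

With contiguous arcs, every algorithm needs $\tilde\Omega(KN)$ rounds for large $K$. Rearranging data on a ring changes neither the spectral gap nor the gradient dissimilarity, so those two quantities cannot distinguish these cases.

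## 5 Conclusions

We determined, up to logarithmic factors, the leading term of the round complexity of smooth non-convex decentralized learning for every graph and heterogeneity profile. One algorithm attains it for all profiles by learning how to aggregate cross-gradients, and its additive learning cost is tight in the worst case. Open questions include reducing the logarithmic factors, finding the exact learning cost for low-rank data with noisy gradients, and handling limited bandwidth.

## A Appendix

### A.1 Proof of Lemma 1

We begin with elementary facts about the radius.

**Lemma 2.** *The function $\eta_v$ is non-increasing, $\eta_v(0)=1$, and $\eta_v(r)=0$ for $r\ge\bar r$. Moreover, $r\eta_v(r)\le\tau_v$ and $\nu/8\le\nu_v/8\le\tau_v\le\bar r$.*

*Proof.* The feasible sets in (1) grow with $r$. They equal $\{0\}$ at $r=0$ and contain $\bar w$ for $r\ge\bar r$. Also $\nu\le\nu_v$, since $|B(v,r)|\le N$. This gives every claim except $\tau_v\ge\nu_v/8$.

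If $1\le r\le(\nu_v-1)/4$, then $r|B(v,r)|<\sigma^2/(4\epsilon^2)$. By Cauchy–Schwarz, every feasible $w$ has $|\mathbf 1^\top w|\le1/2$, so $\eta_v(r)\ge1/2$. Including $r=0$, there are at least $\nu_v/4$ such integers. ∎

**Good weights exist.** Let $w^k$ attain $\eta_v(r_k)$ with $\|w^k\|\le W$, choosing $w^{k_*}=\bar w$. Put $w^{-1}=0$ and $u_*^k=w^k-w^{k-1}$. Then
$$u_*\in\mathcal U_v,\qquad\|u_*\|^2\le4mW^2,\qquad\sum_ku_*^k=\bar w.$$
Since $\tau_v\le\rho$, Lemma 2 gives $H(\bar w-w^k)\le2^{-k}$, and this also holds for $k=-1$. Hence $H(u_*^k)\le3\cdot2^{-k}$.

At every drafted step, $\|x_n-\tilde x_k\|\le(p_k-1)\alpha\le2^k\alpha/(100m)$. So Assumption 1 gives, on every trajectory,
$$\Big\|\sum_k\nabla f_{u_*^k}(\tilde x_k)-\nabla F(x_n)\Big\|\le\sum_k\frac{3L\alpha}{100m}\le\kappa.\tag{2}$$

**Each miss makes progress.** Consider a miss counted by $M_v$, and condition on everything before its fresh samples. Let $X=\langle a,u-u_*\rangle$, with $u$ the weights before the update.

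The vector $\sum_k\nabla f_{u^k}(\tilde x_k)$ is within $\kappa$ of $g_n$. By (2), the corresponding vector for $u_*$ is within $2\kappa$ of $\bar g_n$. Since $\|g_n-\bar g_n\|>10\kappa$,
$$|\mathbb EX-1|\le0.3,\qquad\operatorname{Var}X\le\frac1{(10\kappa)^2}\sum_k\frac{16r_k\epsilon^2}{c_1m^2r_k}\le0.01 .$$
Therefore $\mathbb E[X^2-2X]\le-0.9$.

Write $u_+,V_+$ for the updated values. Projection onto $\mathcal U_v$ in the $V_+$-norm does not increase the distance to $u_*$, so
$$\|u_+-u_*\|_{V_+}^2\le\|u-u_*\|_V^2+X^2-2X+a^\top V_+^{-1}a .$$
Moreover, $a^\top V_+^{-1}a=1-\det V/\det V_+\le\log(\det V_+/\det V)$.

There are at most $8K+1$ misses, and whether one is counted is decided before its fresh samples are drawn. Let $a_1,a_2,\dots$ be the vectors of the counted misses. Summing and taking expectations gives
$$0.9\,\mathbb EM_v\le4m+\mathbb E\log\det\Big(I+W^2\sum_{j\le M_v}a_ja_j^\top\Big).$$

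**Bounding the determinant.** The vectors $a_j$ lie in a fixed subspace of dimension at most $mR$. For $R=N$ this is trivial. For $\sigma=0$, every vector $(\langle z,\nabla f_i(x)\rangle)_{i\le N}$ lies in the $R$-dimensional space $\{w:f_w=0\}^\perp$, and each level of $a_j$ is a restriction of such a vector.

By Jensen's inequality, the last expectation is at most $mR\log(1+W^2\,\mathbb E\sum_j\|a_j\|^2)$. All anchors have norm at most $2N(8K+1)\alpha$, and $\sigma^2/r_k\le N\epsilon^2$. Hence $\mathbb E\sum_j\|a_j\|^2$ is bounded by a polynomial in $N,K,G$. Lemma 1 follows. ∎

### A.2 Proof for Theorem 1

**Accuracy.** Conditionally on the past, each repetition within an estimate is unbiased with variance at most $4\epsilon^2/(c_1m^2)$. By Chebyshev's inequality, it lies within $\kappa/(3m)$ of its mean with probability at least $3/4$. With probability at least $1-e^{-\Lambda_0/8}$, this holds for more than half of the repetitions. In that case a qualifying result exists, and every qualifying result is accurate.

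All copies together make $\mathrm{poly}(N,K)$ estimates. So with probability at least $0.9$ all are accurate, which we assume below. Every output then satisfies $\|\nabla F\|\le\epsilon$.

**Descent.** Every committed step, including the corrected step at a miss, starts at a point with $\|\nabla F\|\ge\epsilon-2\kappa$. It follows a vector within $11\kappa$ of $\nabla F$. Hence it decreases $F$ by at least
$$\alpha(\epsilon-24\kappa)-L\alpha^2/2\ge\epsilon^2/(8L).$$
So at most $8K$ steps are committed. Every phase without an output commits at least one step, and commits $n_0$ steps if it has no miss. In particular, each copy produces an output within its phase limit.

**Time per phase.** An estimate at level $k$ takes $O(m^2\Lambda_0r_k)$ rounds and occurs at most $1+100mn_02^{-k}$ times per phase. Verification takes $O(D+n_0m^2\Lambda_0\nu)$ rounds. Learning and handing over take $O(m^2r_{k_*})$ rounds. A phase therefore takes $O(m^4\Lambda_0n_0\rho)$ rounds, and $n_0\rho=r_{k_*}=O(\rho+D)$.

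**Part (a).** Let $v$ minimize $\tau_v$ over $\mathcal V$. Consider the copy with the least $\rho\ge\tau_v$. By Lemma 2 it exists and has $\rho\le8\tau_v$. By Lemma 1 and Markov's inequality, $M_v=O(mR\Lambda)$ with probability at least $0.9$.

The leadership rotates at each miss, so this copy has at most $\min\{8K,|\mathcal V|(M_v+1)\}$ misses. It has at most $8K/n_0+1$ other phases. Multiplying by the time per phase, and by $m$ for sharing the rounds, proves (a) with probability at least $0.8$.

**Part (b).** Each of the $N$ runs sees a fresh sample in every round, so it is distributed as a stand-alone run. Apply (a) to the best singleton.

**Part (c).** Run Algorithm 1 with the best $v$, the same $\rho$, and initial weights $u_*$. By (2), $\|g_n-\bar g_n\|\le3\kappa$ at every step, so there are no misses. ∎

### A.3 Proof for Theorem 2

Gated chains, random directions and the soft projection come from Carmon et al. (2020). Bernoulli noise comes from Arjevani et al. (2023), and the dependency argument follows Woodworth et al. (2018). The new parts are the watermarks and the gates that avoid revealing them.

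#### Step 1: A certificate for each agent

In this section, $r_k=\lfloor2^{k-1}\tau\rfloor$ for $0\le k<m$. Lemma 2 gives $2^{m-1}\tau\ge\bar r$. Hence, for every $v$,
$$\tau\le\int_0^\infty\eta_v(\lfloor t\rfloor)\,dt\le\frac\tau2+\sum_{k<m}2^{k-1}\tau\,\eta_v(r_k).$$
So $v$ has a *scale* $k=k(v)$ with $\eta_v(r_k)\ge2^{-k}/m$. This forces $r_k<\bar r\le D+8\tau$, and therefore
$$2^{k(v)}=O(1+D/\tau).\tag{3}$$

Let $\mathcal W$ be the feasible set of (1) at radius $r_k$. The open, convex, symmetric set $\mathcal W+\{H<2^{-k}/m\}$ contains $0$ and excludes $\bar w$. Separation gives $\theta^v$ with $\langle\theta^v,\bar w\rangle=1$ and $\langle\theta^v,\cdot\rangle<1$ on that set. Consequently,
$$\langle\theta^v,\bar w\rangle=1,\qquad|\langle\theta^v,w\rangle|\le m2^kH(w)\ \text{ for all }w,\qquad r_k\epsilon^2\!\!\sum_{i\in B(v,r_k)}\!\!(\theta^v_i)^2\le\sigma^2.\tag{4}$$

#### Step 2: The instance

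Put $\gamma=10^{-6}$ and $\omega=1-\gamma$. Fix four smooth functions on $\mathbb R$.

- $\chi$ vanishes on $(-\infty,\omega]$ and has $0\le\chi'\le1$. It has $\chi'=1$ on $[\omega+\gamma^2,1+\gamma]$ and $\chi'=0$ on $[1+2\gamma,\infty)$. Thus $0\le\chi\le3\gamma$.
- $\Psi$ is non-decreasing, equals $0$ on $(-\infty,\omega+10\gamma^2]$ and $1$ on $[1-\gamma/2,\infty)$, and satisfies $(t-\omega)\Psi'(t)\le1/10$. It exists because $\ln(1/(20\gamma))>10$.
- $\varphi$ takes values in $[0,1]$, and equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$.
- $\operatorname{sat}$ has compact support, and $\operatorname{sat}(t)=t$ on $[-2,2]$.

The variable $x$ consists of blocks $x_1,\dots,x_J\in\mathbb R^{d_0}$, arranged as follows. There are *positions* $1,\dots,n_*$. Position $n$ contains one *epoch* of scale $k$ for every $k<m$ with $2^k\mid n$, in increasing order of $k$. An epoch consists of $m$ consecutive blocks with *amplitudes* $s_j=2^{1-m},\dots,1/2,1$. In an epoch of scale $k$, each block has length scale
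$$\lambda_j=\lambda^{(k)}:=c_3m2^k\epsilon/L .$$
The ordering ensures $\lambda_{j+1}\le2\lambda_j$.

Each block has an independent, uniformly random orthonormal frame $e_{j,0},e_{j,1},\dots,e_{j,N}$. Define
$$\xi_j=\frac{x_j}{\lambda_j},\qquad z_j=\frac{\xi_j}{\sqrt{1+\|\xi_j\|^2}},\qquad y_{j,l}=\langle e_{j,l},z_j\rangle,$$
so that $\sum_ly_{j,l}^2<1$. The *gates* are $\Gamma_0=1$ and
$$\Gamma_j=\Psi(S_j),\qquad S_j=y_{j,0}+s_j^2\sum_{v=1}^N\chi(y_{j,v}/s_j).$$
Gates are non-negative, so a gate that vanishes at a point has zero gradient there.

Let $\varphi_{j,v}=1$ if $j$ is the first block of its epoch, and $\varphi_{j,v}=\varphi(y_{j-1,v}/s_{j-1})$ otherwise. With $\mu\le1$ and $A$ chosen below, set
$$F=A\sum_j\lambda_j\Big[\frac\mu2\|\xi_j\|^2-\Gamma_{j-1}(1+y_{j,0})\Big].$$
For each agent $v$ and each epoch $E$ of scale $k(v)$, the *watermark* is
$$\Phi_{E,v}=-A\sum_{j\in E}\lambda_j\,\Gamma_{j-1}\,\varphi_{j,v}\,s_j^2\operatorname{sat}(y_{j,v}/s_j).$$
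We call a term containing $\Gamma_{j-1}$ a *link* with index $j$. The local losses are
$$f_i=F+\sum_v(1-\theta_i^v)\Phi_v,\qquad\Phi_v=\sum_E\Phi_{E,v}.$$
By (4), their average is $F$.

We record one property of the gates. Only indices with $y_{j,v}>\omega s_j$ contribute to the sum in $S_j$, so
$$0\le S_j-y_{j,0}\le3\gamma(1-y_{j,0}^2)/\omega^2\le7\gamma(1-y_{j,0}).$$
If $S_j>\omega$, this yields $(1-7\gamma)(1-y_{j,0})<\gamma$, and hence $S_j-y_{j,0}\le8\gamma^2$. Therefore
$$S_j>\omega+10\gamma^2\ \Longrightarrow\ y_{j,0}>\omega+2\gamma^2.\tag{5}$$

#### Step 3: Smoothness and stationary points

**Lemma 3.** *At every point, for all scalars $b_v$ and every epoch $E$,*
$$\|\nabla^2F\|=O\Big(\frac A{\min_j\lambda_j}\Big),\quad\Big\|\nabla^2\sum_vb_v\Phi_v\Big\|=O\Big(A\max_v\frac{|b_v|}{\lambda^{(k(v))}}\Big),\quad\sum_v\|\nabla\Phi_{E,v}\|^2=O(mA^2).$$

*Proof.* We first differentiate in the variables $y$. At most $(\omega s_j)^{-2}$ indices have $\chi'(y_{j,v}/s_j)\ne0$, and each contributes a gradient entry of size at most $s_j$ to $S_j$. The Hessian of $S_j$ is diagonal with bounded entries. So $\Gamma_j$ has gradient and Hessian of norm $O(1)$.

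Next consider the terms $\varphi_{j,v}s_j^2\operatorname{sat}(y_{j,v}/s_j)$. At any point, all but $16/s_j^2$ of them vanish together with their derivatives. For a first block, this holds because $Ns_j^2\le1$. For the other blocks, a non-vanishing term needs $y_{j-1,v}>s_j/4$.

Each remaining term has value $O(s_j^2)$, gradient $O(s_j)$ and Hessian $O(1)$. Different $v$ involve disjoint pairs of variables $(y_{j-1,v},y_{j,v})$. So any combination with coefficients in $[-1,1]$ has value, gradient and Hessian $O(1)$. Also, the squared gradient norms of the individual terms sum to $O(1)$. Both statements survive multiplication by $\Gamma_{j-1}$.

The map $\xi_j\mapsto(y_{j,l})_l$ has first and second derivatives bounded independently of the dimension. Since $\lambda_j\le2\lambda_{j-1}$, passing to $x$ and multiplying by $A\lambda_j$ scales gradients by $O(A)$ and Hessians by $O(A/\lambda_j)$. Block $j$ occurs only in links with indices $j$ and $j+1$, and an epoch has $m$ indices. The three bounds follow. ∎

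**Lemma 4.** *There are absolute constants $\mu\in(0,1]$ and $\delta_*>0$ such that $\|\nabla F(x)\|\ge\delta_*A$ unless all gates equal 1 at $x$.*

*Proof.* Let $j$ be the first index with $\Gamma_j<1$, and drop the subscript $j$. Then $\Gamma_{j-1}=1$ and $y_0\le S<1-\gamma/2$. Let $\partial$ denote differentiation in $\xi$ along $e_0$. We have
$$\partial y_0=\frac{1-y_0^2}{\sqrt{1+\|\xi\|^2}},\qquad\partial y_v=\frac{-y_0y_v}{\sqrt{1+\|\xi\|^2}},$$
and
$$-A^{-1}\langle\nabla_{x_j}F,e_0\rangle=\partial y_0+b\,\Psi'(S)\,\partial S-\mu\langle\xi,e_0\rangle.\tag{6}$$
Here $b=(\lambda_{j+1}/\lambda_j)(1+y_{j+1,0})\in[0,4]$, with $b=0$ if $j=J$.

Suppose $\Psi'(S)>0$. Then $y_0>0$ by (5). Since $s\chi'(y_v/s)y_v\le y_v^2/\omega$ and $\sum_{v\ge1}y_v^2\le1-y_0^2$,
$$\partial S\ge(1-y_0/\omega)\,\partial y_0\ge-\frac{S-\omega}{\omega}\,\partial y_0 .$$
By the condition on $\Psi'$, the right side of (6) is therefore always at least $\frac12\partial y_0-\mu\langle\xi,e_0\rangle$.

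Take $\mu=c_4^{-3}$. There are three cases.

- If $\|\xi\|\le c_4$ and $y_0\le0$, then (6) is at least $\frac12(1+c_4^2)^{-3/2}$.
- If $\|\xi\|\le c_4$ and $y_0>0$, then (6) is at least $\frac\gamma4(1+c_4^2)^{-1/2}-c_4^{-2}$.
- If $\|\xi\|>c_4$, the radial derivative of $z$ has norm at most $c_4^{-3}$. So the radial component of $A^{-1}\nabla_{x_j}F$ is at least $c_4^{-2}-O(c_4^{-3})$.

All three bounds are positive for large $c_4$. ∎

Set $A=2\epsilon/\delta_*$. For every $w$,
$$f_w=(\mathbf 1^\top w)F+\sum_v\big(\mathbf 1^\top w-\langle\theta^v,w\rangle\big)\Phi_v .$$
By (4), the coefficient of $\Phi_v$ is at most $2m2^{k(v)}H(w)$ in absolute value. Lemma 3 then gives Assumption 1 when $c_3$ is large.

There are at most $n_*/2^k$ epochs of scale $k$. Hence
$$F(0)-\inf F\le2A\sum_j\lambda_j=O(m^3n_*\epsilon^2/L).$$
We may therefore choose $n_*=\Theta(K/m^3)$ so that Assumption 2 holds.

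#### Step 4: The stochastic gradients

By Lemma 3, there is a positive integer $Q=O(m)$ with $\sum_v\|\nabla\Phi_{E,v}\|^2\le Q\epsilon^2$. Put
$$q_{iv}=\min\{1,Q\epsilon^2(\theta_i^v)^2/\sigma^2\}.$$
If $\sigma=0$, let $q_{iv}$ be the indicator of $\theta_i^v\ne0$. A sample of agent $i$ consists of independent coins $\zeta_{E,v}\sim\mathrm{Bernoulli}(q_{iv})$.

Let $E(x)$ be the epoch containing the largest $j\le J$ with $\Gamma_{j-1}(x)>0$. Define
$$g_i(x,\zeta)=\nabla f_i(x)+\sum_v\theta_i^v\Big(1-\frac{\zeta_{E(x),v}}{q_{iv}}\Big)\nabla\Phi_{E(x),v}(x).$$
The sum runs over agents $v$ whose scale is that of $E(x)$ and who have $\theta_i^v\ne0$. The random coefficients are independent and centered, and each has variance at most $\sigma^2/(Q\epsilon^2)$. So Assumption 3 holds.

#### Step 5: A watermark cannot be removed

Fix an agent $v$ and an epoch $E$ of scale $k(v)$. Let $\mathcal K$ consist of all frames before $E$ and, for $j\in E$, the vectors $e_{j,0}+s_je_{j,v}$ and $e_{j,l}$ with $l\notin\{0,v\}$. The *hidden vectors* are
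$$\frac{e_{j,v}-s_je_{j,0}}{\sqrt{1+s_j^2}}\quad(j\in E),\qquad\qquad e_{j,0}\quad(j\text{ after }E).$$
Call $x$ *blind* if each hidden vector has inner product less than $\iota=\gamma^22^{-m-1}$ in absolute value with the corresponding $z_j$. The blind points form an open set.

**Lemma 5.** *There is an oracle $\tilde g_i(x,\zeta)$, depending on the frames only through $\mathcal K$, with the following properties at every blind $x$. First, $E(x)\le E$. Second, $g_i(x,\zeta)=\tilde g_i(x,\zeta)$ whenever $E(x)<E$ or $\zeta_{E,v}=0$.*

*Proof.* Let $x$ be blind. For $j\in E$, put $t_j=y_{j,v}/s_j$. Blindness gives $|t_j-y_{j,0}|<\gamma^2$. So $|t_j|<1+\gamma$, and by (5),
$$S_j>\omega+10\gamma^2\ \Longrightarrow\ t_j\in(\omega+\gamma^2,1+\gamma).\tag{7}$$

In the last block of $E$ we have $s_j=1$. A positive gate there would need $y_{j,0},y_{j,v}>\omega$, which contradicts $\|z_j\|<1$. Gates after $E$ vanish by (5), since $|y_{j,0}|<\iota$. Hence $E(x)\le E$, and all links after $E$ vanish on the blind set.

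There is a constant $\omega'$ such that $\chi(t)\ge t-\omega'$ for $t\le1+\gamma$, with equality on the interval in (7). For $j\in E$, define
$$\tilde S_j=\langle e_{j,0}+s_je_{j,v},z_j\rangle-s_j^2\omega'+s_j^2\sum_{l\notin\{0,v\}}\chi(y_{j,l}/s_j).$$
This expression uses only $\mathcal K$. We have $\tilde S_j\le S_j$, with equality when $S_j>\omega+10\gamma^2$. So $\Gamma_j=\Psi(\tilde S_j)$ on the blind set.

If $j\in E$ and $\Gamma_{j-1}>0$, then $\varphi_{j,v}=1$, by definition or by (7). Also $\operatorname{sat}(t_j)=t_j$. So the links of $F+\Phi_{E,v}$ with index $j$ sum to
$$-A\lambda_j\Gamma_{j-1}\big(1+\langle e_{j,0}+s_je_{j,v},z_j\rangle\big).$$

Thus, on the blind set, all gates, the function $F+\Phi_{E,v}$ and all other watermarks coincide with smooth functions built from $\mathcal K$. Their gradients coincide too, because the set is open.

Write $g_i$ as $\nabla(F+\Phi_{E,v})$, plus a combination of the gradients of the other watermarks, plus a multiple of $\nabla\Phi_{E,v}$. The coefficients depend on the frames only through $E(x)$, which is determined by the gates. Define $\tilde g_i$ at all points by dropping the last term and using the functions built from $\mathcal K$.

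If $E(x)<E$, the dropped gradient is zero. If $E(x)=E$ and $\zeta_{E,v}=0$, its coefficient is zero. ∎

For each pair $(v,E)$, consider the *virtual run* in which every query is answered by $\tilde g$, using the same coins and the same algorithmic randomness as the real run. Treat the output as a query in round $T+1$.

Given $\mathcal K$, the coins and that randomness, all virtual queries are fixed. Each hidden vector is then uniform on the unit sphere of a space of dimension at least $d_0-N$. So it violates blindness at a given query with probability at most $2e^{-(d_0-N)\iota^2/2}$.

We may assume $T\le K\tau$. The number of pairs, queries and hidden vectors is then bounded independently of $d_0$. For large $d_0$, with probability at least $0.99$, every query of every virtual run is blind for its own pair. Call this event $\mathcal B$.

#### Step 6: Counting rounds

For each scale $k$ held by some agent, split the rounds into consecutive intervals of length
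$$\ell_k=\lfloor r_k/(2Q)\rfloor+1\ge2^k\tau/(4Q).$$
Fix an agent $v$ of scale $k$ and such an interval $I=\{t_0+1,\dots,t_0+\ell_k\}$. Call an epoch $E$ of scale $k$ *quiet* if $\zeta_{E,v}=0$ for all agents of $B(v,r_k)$ in the first $\ell_k-1$ rounds of $I$. By (4), an epoch fails to be quiet with probability at most
$$(\ell_k-1)\sum_{i\in B(v,r_k)}q_{iv}\le1/2 .$$
These events are independent across epochs and independent of the past.

**Claim.** *Suppose that $\mathcal B$ holds, $E$ is quiet, and all queries up to round $t_0$ have $E(x)<E$. Then all queries of $v$ during $I$ have $E(x)\le E$.*

To prove this, compare the real run with the virtual run for $(v,E)$. By Lemma 5 and induction, they agree through round $t_0$.

Now consider pairs $(i,t)$ with $t\in I$ and $\operatorname{dist}(i,v)\le t_0+\ell_k-t$. A query at such a pair depends only on responses from rounds up to $t_0$ and on responses at earlier pairs of the same kind. Those earlier pairs lie in the first $\ell_k-1$ rounds of $I$. Their agents are within distance $\ell_k-1<r_k$ of $v$, so their coins $\zeta_{E,v}$ vanish. By Lemma 5 and induction, the real and virtual queries agree at all these pairs. In particular, the queries of $v$ during $I$ are blind. This proves the claim.

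Let $\pi_t$ be the largest position of $E(x)$ among all queries up to round $t$, with $\pi_0=0$. List the multiples of $2^k$ that exceed $\pi_{t_0}$. Let $Y_{v,I}$ be the rank of the first one that either exceeds $n_*$ or carries a quiet epoch of scale $k$. Then $\Pr(Y_{v,I}>l)\le2^{-l}$. So the maximum $Y_{k,I}$ over agents of scale $k$ satisfies
$$\mathbb EY_{k,I}\le\sum_{l\ge0}\min\{1,N2^{-l}\}\le m .$$

On $\mathcal B$, the claim shows that the queries made during $I$ by agents of scale $k$ have position at most $\pi_{t_0}+2^kY_{k,I}$. Induction on $t$ gives $\pi_t\le Z_t$, where $Z_t$ is the sum of $2^kY_{k,I}$ over all $(k,I)$ such that $I$ has begun by round $t$. By (3),
$$\mathbb EZ_t\le m\sum_k2^k\Big(\frac t{\ell_k}+1\Big)=O\Big(\frac{m^3t}{\tau}+m\Big(1+\frac D\tau\Big)\Big).$$

The hypothesis on $K$ makes the second term at most $n_*/8$. If $T$ is below a small constant times $K\tau/m^6$, the first term at $t=T+1$ is also at most $n_*/8$. Markov's inequality then gives $\Pr(\pi_{T+1}=n_*)\le0.26$.

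By Lemma 4, an $\epsilon$-stationary output has all gates equal to 1, and so has position $n_*$. Averaging over the frames yields a fixed instance on which the algorithm does not succeed. ∎

**Remark.** For $H(w)=\|P^\top w\|_1$, the instance is an actual mixture. By (4) and the Hahn–Banach theorem, $\theta^v=P\beta^v$ with $\|\beta^v\|_\infty\le m2^{k(v)}$. The class losses $h_c=F+\sum_v(1-\beta_c^v)\Phi_v$ are $L$-smooth by Lemma 3, and $f_i=\sum_cP_{ic}h_c$.

### A.4 Proof for Theorem 3

**The instance.** Use the function $F$ of Section A.3 without watermark directions. Thus $S_j=y_{j,0}=\langle e_j,z_j\rangle$, with independent uniform unit vectors $e_j\in\mathbb R^{d_0}$. Take $d_0=\lceil c_5\log(NK)\rceil$ and all $\lambda_j=\lambda=c_3\epsilon/L$. The bounds on $F$ in Lemmas 3 and 4 hold with the same proofs. Choose an even $J=\Theta(J_0)$ with $J\le K$ and $d_0J/2+2\le R$, small enough that Assumption 2 holds.

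For even $j$ and $l\le d_0$, let
$$\psi_{j,l}=-A\lambda\,\Gamma_{j-1}\,(z_j)_l/\sqrt{d_0},$$
and put
$$F_2=\sqrt{d_0}\sum_{j\text{ even}}\sum_l(e_j)_l\,\psi_{j,l},\qquad F_1=F-F_2 .$$
Give each agent in $\mathcal A_s$ the loss $(N/|\mathcal A_s|)F_s$, for $s=1,2$. All other agents get the loss zero. Then add the functions $F_1$ and $\psi_{j,l}$ to the losses of distinct agents in $B(v,r)\setminus\{v\}$, one function per agent, and subtract their sum from the loss of $v$.

The losses average to $F$ and have rank at most $R$. They have the stated smoothness by the argument of Lemma 3. The modified losses average to $(N/|\mathcal A_1|)F_1$. Their affine hull is therefore the span of $F_1$ and the $\psi_{j,l}$, which contains $F$.

So $F=f_w$ for some $w$ supported in $B(v,r)$ with $\mathbf 1^\top w=1$. For the instance's own profile, this gives $\eta_v(r)=0$ and $\tau\le r$. Both $\|w\|$ and $G$ are polynomial in $N$, and this $w$ can serve as every $w^k$ with $k<k_*$ in Section A.1 when $\rho\ge r$. The upper bounds with $r$ in place of $\tau$ therefore hide only powers of $\log(NK)$ on these instances.

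**The lower bound.** Let $\mathcal A_{(j)}$ be $\mathcal A_1$ for odd $j$ and $\mathcal A_2$ for even $j$. Define
$$t_j(i)=(j-1)D'+\operatorname{dist}(i,\mathcal A_{(j)}).$$
In a virtual run, answer agent $i$ in round $t$ after replacing $\Gamma_j$ by zero for every $j\ge1$ with $t\le t_j(i)$.

This oracle involves $e_j$ only if $t>t_j(i)$. Indeed, $e_j$ enters $f_i$ in two ways. It enters through $\Gamma_j$, which is retained only if $t>t_j(i)$. For $i\in\mathcal A_{(j)}$, it also enters through a term multiplied by $\Gamma_{j-1}$. For $j\ge2$, that term is retained only if $t>t_{j-1}(i)\ge t_j(i)$. For $j=1$, such an agent has $t_1(i)=0<t$.

Since $|t_j(i)-t_j(i')|\le\operatorname{dist}(i,i')$, induction shows that virtual queries at $(i,t)$ with $t\le t_j(i)$ are independent of $e_j$. Each has $\langle e_j,z_j\rangle\ge1/2$ with probability at most $e^{-d_0/8}$.

Suppose $T+1\le(J-1)D'$. There are at most $N^3J^2$ relevant pairs of a query and an index $j$. With probability at least $0.99$, every replaced gate therefore really vanishes at the corresponding query. On this event the real and virtual runs coincide, and the output has $\Gamma_J=0$. By Lemma 4, it is not $\epsilon$-stationary. Averaging over the $e_j$ shows that success on the whole family requires $T=\Omega(J_0D')$. ∎

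### A.5 Proof for Corollary 1

**(a)** The lower bound is Lemma 2. For the upper bound, fix $r\ge2\nu_v$ and put $b=|B(v,r)|$. Let $n_c$ be the number of agents of class $c$ in the ball, and call $c$ *good* if $n_c\ge b/(2C)$.

Give weight $1/(Cn_c)$ to each agent in the ball whose class $c$ is good, and weight zero to all others. Then $\|w\|^2\le2/b$, so $w$ is feasible in (1). Hence $\eta_v(r)$ is at most the fraction of classes that are not good.

If $b=N$, this fraction is zero. Otherwise $b\ge r$ by connectivity. The Chernoff bound, which remains valid for sampling without replacement (Hoeffding, 1963), then bounds the expected fraction by $e^{-r/(8C)}$. Therefore
$$\mathbb E\tau_v\le2\nu_v+\sum_{r\ge1}e^{-r/(8C)}\le2\nu_v+8C .$$

**(b)** For $r\le N/6$, a ball contains fewer than $N/3$ consecutive agents. It meets at most $\lceil C/3\rceil+1\le3C/4$ classes. Each absent class contributes $1/C$ to $\|P^\top(\bar w-w)\|_1$, so $\eta_v(r)\ge1/4$. Summing over these $r$ gives $\tau_v\ge N/24$ for every $v$. ∎
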